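# Deterministic polynomial-time posterior approximation for low-leverage generalized linear models via Frank–Wolfe compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy particle methods approximate a Bayesian posterior without sampling. Their guarantees in maximum mean discrepancy (MMD), however, presuppose kernel integrals of the posterior and an oracle for a non-convex problem. We construct both for log-concave generalized linear models with $n$ observations and $d$ parameters. We assume analytic Lipschitz losses, a bounded condition number around the mode, and leverages at most a small constant times $\log^{-1-\delta}(nd/\varepsilon)$.

Under these assumptions, a deterministic algorithm with $(nd/\varepsilon)^{O(1/\delta)}$ real operations computes the log evidence, the posterior mean and covariance, and predictions at low-leverage covariates to error $\varepsilon$. It also produces $N\le1/\varepsilon$ equally weighted particles with MMD at most $2/\sqrt N$, for a Gaussian kernel of any bandwidth at least $\varepsilon$. For logistic regression with Gaussian covariates and a bounded MAP estimate, $n\gtrsim(d+\log(n/\varepsilon))\log^{1+\delta}(n/\varepsilon)$ observations suffice with high probability. Laplace expansions of fixed order need $n\ge d^{1+c}$.

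The main tool is a deterministic Frank–Wolfe algorithm that additively approximates any rooted, bridgeless graph sum of matrices of norm at most one. Its running time is polynomial in the size of the graph, the size of the matrices and the inverse error.

## 1 Introduction

Bayesian inference works with a posterior $p(x)=e^{-V(x)}/Z$ on $\mathbb R^d$, where $V$ is the negative logarithm of the prior times the likelihood. Model comparison and prediction require the integrals

$$Z=\int e^{-V(x)}dx,\qquad Z_{f,p}=\int f(x)p(x)\,dx .$$

For log-concave posteriors, Markov chain Monte Carlo approximates them in randomized polynomial time [1, 2]. The common deterministic methods have weaker guarantees. Variational inference in a fixed family has a bias that more computation does not remove. The Laplace expansion of a fixed order $m$ has an error of order $d^{m+1}/n^m$ for $n$ observations [3], so no fixed order suffices when $n=d\operatorname{polylog}d$.

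Particle optimization is a more flexible approach. Stein variational gradient descent (SVGD) [4] and Stein points (SP) [5] control the kernelized Stein discrepancy (KSD). Futami, Cui, Sato and Sugiyama [6] proposed MMD-FW, which applies the Frank–Wolfe (FW) algorithm to the MMD itself. They sought a method that is efficient in high dimension and has a finite-particle bound, and they tested it on Bayesian logistic regression. Their bound assumes that a non-convex linear minimization oracle (LMO) is solved to a fixed relative accuracy. The objective of that LMO contains the kernel mean of the posterior, which is itself an unknown integral.

We ask whether such a guarantee can be obtained deterministically in polynomial time, with no oracle. We show that it can for generalized linear models (GLMs) whose sample size is nearly linear in the dimension. This paper makes three contributions.

1. We give a deterministic polynomial-time additive approximation of graph sums of matrices, for bridgeless graphs of any size and treewidth (Theorem 1).
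2. We deduce a polynomial-time algorithm for the evidence and for posterior expectations of well-conditioned, low-leverage GLMs (Theorem 2).
3. For the same models we construct the LMO, and obtain greedy particles with MMD at most $2/\sqrt N$ to the exact posterior (Theorem 3).

## 2 Preliminary

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and Hilbert space norms. Running times count arithmetic operations and comparisons on real numbers, square roots, exponentials, logarithms, and evaluations of the given scalar functions and their derivatives.

### 2.1 Maximum mean discrepancy and the FW step

Let $k(x,x')=\exp(-|x-x'|^2/2h^2)$, with reproducing kernel Hilbert space $\mathcal H$. The kernel mean of $p$ is $\mu_p=\int k(x,\cdot)p(x)dx$, and $\mathrm{MMD}(\hat p,p)=\|\mu_{\hat p}-\mu_p\|_{\mathcal H}$.

We use the equal-weight FW algorithm, also called herding [7, 8]. Suppose that vectors $z,u_1,\dots,u_N$ in a Hilbert space satisfy $\|u_t-z\|^2\le c_1$ and $\langle\sum_{i<t}(u_i-z),u_t-z\rangle\le c_2$ for all $t$. Expanding the square gives

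$$\Big\|\frac1N\sum_{t=1}^Nu_t-z\Big\|^2\le\frac{c_1+2c_2}{N}.\tag{1}$$

If $z$ lies in the convex hull of a finite set, minimizing the inner product over that set achieves $c_2=0$.

### 2.2 Generalized linear models

A GLM potential has the form

$$V(x)=\tfrac12x^\top Qx+v^\top x+v_0+\sum_{j=1}^n\ell_j(a_j^\top x),\tag{2}$$

with $Q$ symmetric. Let $A$ be the matrix with rows $a_j^\top$. In the following assumption, $\kappa\ge1$ and $\delta\in(0,1]$ are fixed, $C_0$ is a constant supplied by Theorem 2, and $L$ plays the role of $\log(nd/\varepsilon)$.

**Assumption 1.**

- (a) $n,d\le e^L$, and $|\ell_j^{(s)}(z)|\le(s-1)!$ for all $j$, $s\ge1$ and $z\in\mathbb R$.
- (b) $\|Q\|\le\kappa$ and $\|A\|^2\le\kappa$.
- (c) $V$ is convex, $|\nabla V(0)|\le1$, and $\nabla^2V(x)\succeq I$ for $|x|\le R:=C_0\sqrt{dL}$.
- (d) $|a_j|\le\rho:=L^{-(1+\delta)/2}$ for all $j$.

Thus the origin is near the MAP estimate, and lengths are measured on the scale of the posterior standard deviation. The leverage $a_j^\top\nabla^2V(0)^{-1}a_j$ is comparable to $|a_j|^2$. The design may be dense and need not be random.

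The logistic loss $\log(1+e^z)-yz$, with $y\in\{0,1\}$, satisfies (a). This follows from Cauchy's estimate, because the sigmoid has modulus at most one on $|\operatorname{Im}z|\le\pi/2$.

We call $\varphi:\mathbb R\to\mathbb R$ a *test function* if $|\varphi^{(s)}|\le s!$ for all $s\ge1$. The sigmoid, $\ell_j$ and $\ell_j'$ are test functions.

### 2.3 Graph sums

Let $G$ be a connected multigraph, with loops allowed. Each vertex $v$ has a finite set of labels and a weight $c_v(i)$ for each label $i$. Each edge $e=uv$ carries a real matrix $M_e$. One vertex, the *root*, has a single label. The graph sum is

$$\operatorname{val}(G)=\sum_{(i_v)}\ \prod_vc_v(i_v)\prod_{e=uv}M_e(i_u,i_v).$$

A *bridge* is an edge whose removal disconnects $G$. Mingo and Speicher [9] bounded graph sums by the operator norms of their matrices, and showed that the bridges determine how the bound depends on the number of labels.

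## 3 Proposed methods

We use FW at two levels. At the inner level it evaluates graph sums, which give posterior integrals. At the outer level it uses these integrals to choose particles.

### 3.1 Graph sums by the FW algorithm

A bridgeless graph sum is the output of a linear circuit on registers $\mathbb R^n$ (Appendix A). The circuit has three kinds of gates:

- a matrix acting on one register;
- a *copy*, $e_i\mapsto e_i\otimes e_i$;
- a *merge*, $e_i\otimes e_j\mapsto\mathbf 1_{i=j}e_i$.

Only merges create cycles. For a sign vector $g$, define the *cut merge*

$$\mathsf m_g(e_i\otimes e_j)=g_ig_je_i .$$

Let $\mathcal G$ list the rows of a Sylvester–Hadamard matrix of order in $[n,2n)$, restricted to $n$ columns. The average of $\mathsf m_g$ over $\mathcal G$ is the merge, and $\mathsf m_g$ preserves squared norms on average. Once the merges are cut, inner products between states are easy to compute. FW can therefore compress the state after every merge.

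> **Algorithm 1: Graph-FW.** Input: a graph with $E$ edges and a tolerance $\eta$.
>
> 1. Set $P=\lceil4E^2/\eta^2\rceil$ and $\psi_1=\dots=\psi_P=e_1$.
> 2. At a matrix or copy gate, apply the gate to each $\psi_a$.
> 3. At a merge, form the vectors $\mathsf m_g\psi_a$ for $a\le P$ and $g\in\mathcal G$, and let $z$ be their average. Run $P$ FW steps toward $z$ over the set consisting of $0$ and the normalized nonzero vectors $\mathsf m_g\psi_a$. The selected vectors are the new $\psi_1,\dots,\psi_P$.
> 4. After the last gate, return $P^{-1}\sum_a\langle e_1,\psi_a\rangle$.

Each $\psi_a$ is stored as a scalar and a list of sign vectors.

### 3.2 Posterior integrals

Given a trial mean $m$, we expand the stationary Langevin diffusion around $m$ to order

$$J=\Big\lceil\frac{200L}{\delta\log L}\Big\rceil,\tag{3}$$

subtracting the mean of every nonlinear term. The subtracted means add up to a vector $\Phi(m)$, defined in Eq. (7). The expansion approximates the posterior tilted by $e^{\Phi(m)^\top x}$, so we solve $\Phi(m)\approx0$. Because of the centering, all moments of the expansion are sums over bridgeless graphs.

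> **Algorithm 2: Posterior integrals.**
>
> 1. Start $m$ near the MAP estimate and set $K=2\kappa+2$.
> 2. Repeat $O(KL)$ times: compute $\Phi(m)$ by Algorithm 1 and set $m\leftarrow m-\Phi(m)/K$.
> 3. Evaluate expectations under the expansion at $m$ by Algorithm 1.
> 4. For $\log Z$, integrate such expectations along a path from a Gaussian to the posterior.

### 3.3 MMD minimization

By Eq. (1), the LMO only has to find a point where its objective is not much above its posterior average. We find one by fixing the coordinates in turn. The conditional expectations needed for this are ratios of normalizing constants of other GLMs.

> **Algorithm 3: Greedy particles.** For $t=1,\dots,N$:
>
> 1. Let $f=\sum_{i<t}(k(x_i,\cdot)-\mu_p)$.
> 2. For each coordinate in turn, use Algorithm 2 to evaluate the conditional expectation of $f$ on a grid of values of that coordinate. Keep the value with the smallest result.
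> 3. Let $x_t$ be the resulting point.

Algorithms 2 and 3 are run on a potential that differs from $V$ only far in the tails. The Appendix specifies this potential, the grids and the tolerances.

### 3.4 Theoretical guarantee

The first theorem does not involve the statistical model.

**Theorem 1 (Graph sums).** *Let $G$ be a rooted, connected, bridgeless multigraph with $E\ge1$ edges and at most $n$ labels per vertex. Suppose that $|c_v(i)|\le1$ and $\|M_e\|\le1$ throughout. Then $|\operatorname{val}(G)|\le1$. For every $\eta\in(0,1]$, Algorithm 1 computes $\operatorname{val}(G)$ to additive error $\eta$, deterministically, in $O(n^5E^6\eta^{-4})$ operations.*

The inequality $|\operatorname{val}(G)|\le1$ comes from [9]. The algorithm is new, and it leads to the following results.

**Theorem 2 (Posterior integrals).** *For every $\kappa\ge1$ and $\delta\in(0,1]$ there are constants $C_0,L_0$ with the following property. If $L\ge L_0$ and Assumption 1 holds, Algorithm 2 computes each of the following to error $e^{-L}$:*

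- *the log evidence $\log Z$;*
- *the posterior mean in Euclidean norm, and the posterior covariance in Frobenius norm;*
- *$\mathbb E_p\,\varphi(a^\top x)$, for any given test function $\varphi$ and vector $a$ with $|a|\le\rho$.*

*It is deterministic and uses $e^{O(L/\delta)}$ operations, with an absolute implied constant.*

With $L=\max\{L_0,\log(nd/\varepsilon)\}$, the error is at most $\varepsilon$. The cost is $(nd/\varepsilon)^{O(1/\delta)}$, up to a factor depending on $\kappa$ and $\delta$.

**Theorem 3 (Particles).** *The constants in Theorem 2 can be chosen so that, under the same assumptions, the following holds for every bandwidth $h\ge e^{-L}$ and every $N\le e^L$. Algorithm 3 deterministically produces $x_1,\dots,x_N$ in $e^{O(L/\delta)}$ operations, and*

$$\mathrm{MMD}\Big(\frac1t\sum_{i=1}^t\delta_{x_i},\,p\Big)\le\frac2{\sqrt t}\qquad(1\le t\le N).$$

Finally, we verify the assumptions in a standard model.

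**Corollary 4 (Bayesian logistic regression).** *For $S>0$ and $\delta\in(0,1]$ there are constants $c,C,L_0>0$ with the following property. Let $L\ge\max\{L_0,\log n\}$ and*

$$n\ge C(d+L)L^{1+\delta}.$$

*Draw $n$ independent covariates from $N(0,I_d)$. With probability at least $1-e^{-L}$, the following holds for all binary responses and all priors $w\sim N(0,\sigma^2I)$ with $\sigma^2\ge1/n$ whose MAP estimate has norm at most $S$. Theorems 2 and 3 apply to the posterior in the variable $x=\sqrt{cn}\,(w-w_0)$, where $w_0$ is an approximate MAP estimate computable in polynomial time.*

The proofs are given in the Appendix.

### 3.5 Discussion

Each order of the expansion gains a power of $L$. Hence $J$ is smaller than $L$ by a factor of order $\delta\log L$, and there are only $J^{O(J)}=e^{O(L/\delta)}$ graphs. Summing one graph directly would still cost $n^{O(J)}$ operations. Theorem 1 removes this cost.

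It is important to expand around the mean. An expansion around the MAP estimate contains graphs with bridges. A subgraph attached by a bridge contributes a vector whose length can grow like $\rho\sqrt d$, which is large in our regime. Centering cancels all such graphs.

The results are statements about complexity in the real-number model. The constants are far too large for practical use, and we report no experiments. Assumption 1(d) also limits the accuracy available for a given data set. We do not cover the proportional regime $n=O(d)$ or neural network posteriors.

## 4 Related works

### Relation to MMD-FW and kernel herding

Kernel herding [7, 8] and stationary MMD points [10] take the kernel mean as given. MMD-FW [6] estimates it from its own particles and assumes the accuracy of the LMO. For the models of Assumption 1, Theorem 3 attains the $N^{-1/2}$ rate stated in [6] for infinite-dimensional kernels, without either input.

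Sequential kernel herding [11] alternates propagation with FW compression in a particle filter. Algorithm 1 borrows this pattern and applies it to tensor networks.

### Relation to SVGD and SP

Finite-particle bounds are known for SP [5] and SVGD [12], and faster rates are known for compression with Stein kernels [13]. These results cover much more general targets than ours, and their main guarantees concern KSD. They rely on global optimization, random initialization and an input sample, respectively.

### Relation to Laplace expansions

The closest result for posterior integrals is that of Katsevich and Katsevich [3]. For general smooth potentials and each fixed $m$, they expand $\log Z$ with remainder $O(d^{m+1}/n^m)$, and they show that this order is sharp. We use the GLM structure to let the order grow with the dimension, and we evaluate the resulting terms in polynomial time. To our knowledge, no deterministic polynomial-time guarantee of this accuracy was previously available for logistic regression with $n=d\operatorname{polylog}d$.

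The tree expansion of the Langevin equation is due to Parisi and Wu [14]. The cancellation of graphs with bridges at a fixed mean is the classical property of the effective action [15]. Montanari and Ren [16] use polynomial approximations of Langevin dynamics to study Ising free energies.

### Relation to tensor network contraction

The representation of a graph sum as a product of contractions comes from [9]. Applied to such a product, the method of Arad and Landau [17] gives a quantum algorithm with the error scale of Theorem 1.

Cutting an edge with random signs is the idea behind Hutchinson's trace estimator [18]. Van den Nest [19] estimates overlaps of tractable states by sampling. Heddes et al. [20] give randomized sketches for networks of general tensors, with a sketch size exponential in the number of edges when there are cycles. Theorem 1 concerns graph sums only, but it is deterministic and polynomial in the number of edges.

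### Other related work

Barvinok [21] approximates certain Gaussian integrals deterministically by complex interpolation. Deterministic polynomial-time algorithms have recently been found for zero-field Ising models with interactions of size $O(1/n)$ under a spectral condition [22], and for random spin glasses at high temperature [23]. These results concern different models and do not construct particles.

## 5 Conclusions

For well-conditioned, low-leverage GLMs, greedy MMD minimization can be carried out deterministically in polynomial time. This includes logistic regression with Gaussian covariates, a bounded MAP estimate and a nearly linear sample size. The main step is to use FW to evaluate the terms of a high-order expansion. It remains open whether polynomial time is possible when the leverages are only bounded by a constant.

## Appendix A: Proof of Theorem 1

Pad the weights and matrices with zeros so that every label set is $\{1,\dots,n\}$. The label of the root is $1$.

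**The circuit.** Build $G$ from its root by adding *ears*. An ear is a path whose endpoints, possibly equal, are already present, and whose edges and interior vertices are new. To find one, take an unused edge that meets the current subgraph. It lies on a cycle, since $G$ has no bridge. Follow that cycle until it first returns to the current subgraph.

We maintain a sequence of gates, applied to $e_1$, in which each present vertex $v$ has its own gate $\operatorname{diag}(c_v)$. The invariant concerns the expansion of the output coefficient of $e_1$ in the standard basis. Its terms are those of the graph sum of the current subgraph, and in each term the register passing through the gate of $v$ holds $i_v$. Initially the only gate is that of the root.

Consider an ear $u=v_0,v_1,\dots,v_l=v$. Reverse it if necessary, so that the gate of $u$ is not later than the gate of $v$.

- Just before the gate of $u$, copy its register into a new register.
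- Immediately apply to the new register the edge matrices of the ear in order, transposed as appropriate. Place the gates $\operatorname{diag}(c_{v_1}),\dots,\operatorname{diag}(c_{v_{l-1}})$ between them.
- Just after the gate of $v$, merge the new register into the register of $v$.

These gates do not change the labels held by old registers. They multiply each old term by the weight of the ear with endpoint labels $i_u,i_v$, summed over its interior labels. The invariant is therefore preserved.

The final circuit has $O(E)$ gates, of which at most $E$ are merges. Every gate has norm at most one, so $|\operatorname{val}(G)|\le1$.

**Cut merges.** The average of $gg^\top$ over $\mathcal G$ is $I$, so the average of $\mathsf m_g$ is the merge. Moreover, $\mathsf m_g=\operatorname{diag}(g)\otimes g^\top$, and $\operatorname{diag}(g)$ is an isometry. Write a state on any number of registers as $\psi=\sum_j\psi^{(j)}\otimes e_j$, where the last register is the one being removed. Then

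$$\operatorname{avg}_g\|\mathsf m_g\psi\|^2=\operatorname{avg}_g\Big\|\sum_jg_j\psi^{(j)}\Big\|^2=\|\psi\|^2.\tag{4}$$

**Error.** The vectors $\psi_a$ always have norm at most one. By Eq. (4), the average norm of the vectors $\mathsf m_g\psi_a$ is also at most one. Their average $z$ therefore lies in the convex hull of $0$ and their normalizations. Also, $z$ is the exact image of $P^{-1}\sum_a\psi_a$ under the merge.

Eq. (1), with $c_1=4$ and $c_2=0$, shows that compression changes $z$ by at most $2/\sqrt P$. Later gates do not increase this error. The total error is at most $2E/\sqrt P\le\eta$.

**Cost.** Consider two states at the same position in the circuit, obtained from different lists of sign vectors. Their inner product can be computed by passing through the circuit backward, with one $n\times n$ matrix $N$ per register. Start with $N=I$ on every live register.

- If the two circuits apply matrices $M$ and $M'$ to a register, replace its $N$ by $M^\top NM'$. This includes the factor $\operatorname{diag}(g)$ of a cut merge.
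- A register removed by $g^\top$ in one circuit and $g'^\top$ in the other receives $N=gg'^\top$.
- At a copy, replace the two matrices by their entrywise product.

At every stage, the tensor product of these matrices is the pulled-back bilinear form. Hence the $(1,1)$ entry of the last matrix is the inner product, up to the stored scalars. This takes $O(En^3)$ operations. The same recursion with vectors evaluates Step 4.

Each compression needs only the Gram matrix of at most $2nP$ vectors. The total cost is $O(E\cdot n^2P^2\cdot En^3)=O(n^5E^6\eta^{-4})$. ∎

## Appendix B: Proof of Theorem 2

Set $K=2\kappa+2$, $\gamma=\rho\sqrt L=L^{-\delta/2}$ and $\eta=e^{-20L}$. In Appendices B and C, the letter $C$ denotes constants that depend only on $\kappa$, and in particular not on $C_0$. We take $L_0$ large in terms of $\kappa$ and $\delta$. By Eq. (3), we may then assume, for each constant $C$ that occurs,

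$$2\le J\le L,\qquad(C\gamma)^{J/2}\le L^{-\delta J/8}\le e^{-25L},\qquad(CJ)^J=e^{O(L/\delta)}.\tag{5}$$

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\mathcal W_2$ for the Wasserstein distance. For a potential $U$, we write $p_U\propto e^{-U}$. Hessian bounds for functions with Lipschitz gradient are understood almost everywhere.

### B.1 Tools

We use three known results.

**Strong log-concavity** (see [24]). Suppose that $I\preceq\nabla^2U\preceq KI$ on $\mathbb R^D$, and let $x_*$ minimize $U$. Then $\mathbb E_{p_U}|x-x_*|^2\le D$. The covariance of $p_U$ lies between $I/K$ and $I$, by the Cramér–Rao and Brascamp–Lieb inequalities. A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**Hypercontractivity** [25, Chapter 5]. If $F$ lies in the sum of the Wiener chaoses of orders at most $r$, then $\|F\|_q\le(q-1)^{r/2}\|F\|_2$ for $q\ge2$.

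**Partition theorem** [26, Corollary 1.5]. Suppose that $\sum_ju_ju_j^\top\preceq I$ and $|u_j|^2\le\alpha$. For every integer $m\ge1$, the indices can be split into $m$ classes, each satisfying $\|\sum u_ju_j^\top\|\le(m^{-1/2}+\alpha^{1/2})^2$. The cited statement assumes $\sum_ju_ju_j^\top=I$, which can be arranged by adding short vectors. We use this result only in the analysis.

We also need two elementary lemmas.

**Lemma 5 (Coupling).** *Let $U$ be $\alpha$-strongly convex with Lipschitz gradient. Let $Y$ be a stationary square-integrable process with*

$$dY=(-\nabla U(Y)+e(t))\,dt+\sqrt2\,dW,$$

*where $W$ is Brownian motion and $\sup_t\||e(t)|\|_2\le\epsilon$. Then $\mathcal W_2(\operatorname{law}Y(0),p_U)\le\epsilon/\alpha$.*

*Proof.* Drive a stationary Langevin diffusion $Y^*$ for $U$ by the same noise. Almost everywhere, $\frac d{dt}|Y-Y^*|\le-\alpha|Y-Y^*|+|e|$. Integrate, take $L^2$ norms and let $t\to\infty$. ∎

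For a test function $\varphi$ and real numbers $z,u_1,\dots,u_{J-1}$, define

$$\mathsf T\varphi(z;u)=\varphi(z)+\sum_{s\ge1}\frac{\varphi^{(s)}(z)}{s!}\sum_{r_1+\dots+r_s<J}u_{r_1}\cdots u_{r_s},$$

where all $r_i\ge1$.

**Lemma 6 (Truncation).** *With $w=\max_r|u_r|^{1/r}$,*

$$\Big|\varphi\Big(z+\sum_ru_r\Big)-\mathsf T\varphi(z;u)\Big|\le(4w)^J.$$

*Proof.* An integer $r$ has $2^{r-1}$ compositions. If $w\le1/4$, then $\sum_r|u_r|\le1/3$, and the Taylor series converges absolutely to $\varphi(z+\sum_ru_r)$. The omitted terms total at most $\sum_{r\ge J}2^{r-1}w^r\le(2w)^J$.

If $w>1/4$, compare both expressions with $\varphi(z)$ and use $|\varphi'|\le1$. Their difference is at most

$$\sum_{1\le r<J}(1+2^{r-1})w^r\le\sum_{1\le r<J}2^{-r}(4w)^r\le(4w)^J.\qquad∎$$

### B.2 Admissible potentials

We call $U:\mathbb R^D\to\mathbb R$ *admissible with center $x_0$* if the following hold.

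- $I\preceq\nabla^2U\preceq KI$ and $|\nabla U(x_0)|\le1$.
- On the ball $\mathcal B=\{|x-x_0|\le13\sqrt{DL}\}$, $U$ equals a given potential $U_G$ of the form (2).
- The losses of $U_G$ satisfy the derivative bounds in Assumption 1(a), its rows have length at most $\rho$, and $\|A\|^2\le K$.
- The dimension and the number of rows are at most $2e^L$.

The quadratic part of $U_G$ then has $\|Q\|\le2K$, so $\nabla(U-U_G)$ is $4K$-Lipschitz. Since $U-U_G$ vanishes on $\mathcal B$,

$$|\nabla U-\nabla U_G|\le4K\operatorname{dist}(\cdot,\mathcal B),\qquad|U-U_G|\le2K\operatorname{dist}(\cdot,\mathcal B)^2.\tag{6}$$

**Proposition 7.** *For admissible $U$, the following can be computed to error $e^{-10L}$ in $e^{O(L/\delta)}$ operations: $\log\int e^{-U}$, the entries of the mean and covariance of $p_U$, and $\mathbb E_{p_U}\varphi(a^\top x)$ for a test function $\varphi$ and $|a|\le\rho$.*

We prove this in B.3–B.6.

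### B.3 The centered expansion

Fix $m$ with $|m-x_0|\le\sqrt{DL}$. By Cholesky factorization, find $T$ with $T^\top\nabla^2U(m)T=I$. Then $\|T\|\le1$. Put

$$b_j=T^\top a_j,\qquad B=AT,\qquad z_j=a_j^\top m,\qquad c_{j,s}=\frac{\ell_j^{(s+1)}(z_j)}{s!}.$$

Thus $|b_j|\le\rho$, $\|B\|^2\le K$ and $|c_{j,s}|\le1$.

Let $Y_1$ be the stationary solution of $dY_1=-Y_1dt+\sqrt2\,dW$ on the whole time axis. Its covariance at times $t,t'$ is $e^{-|t-t'|}I$. For $2\le r<J$, define

$$G_{j,r}(t)=\sum_{s\ge2}c_{j,s}\sum_{r_1+\dots+r_s=r}\ \prod_{i=1}^sb_j^\top Y_{r_i}(t),$$

$$Y_r(t)=-\int_{-\infty}^te^{-(t-t')}\sum_jb_j\big(G_{j,r}(t')-\mathbb EG_{j,r}\big)\,dt'.$$

These processes are jointly stationary. Each $Y_r$ has mean zero and lies in the sum of the chaoses of orders at most $r$. An omitted time argument means $t=0$. Finally, set

$$Y=\sum_{r<J}Y_r,\qquad X=m+TY,\qquad\Phi(m)=\nabla U(m)+\sum_ja_j\sum_{2\le r<J}\mathbb EG_{j,r}.\tag{7}$$

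The algorithm never simulates these processes. It only computes their moments.

### B.4 Moments as bridgeless graph sums

**Lemma 8.** *Let $|v_1|,\dots,|v_q|\le1$, let $1\le r_i<J$, and suppose $r=\sum_ir_i\le2J$. Then*

$$\Big|\mathbb E\prod_{i=1}^qv_i^\top Y_{r_i}\Big|\le C^rr^{r/2}\rho^{r-q}.$$

*This moment can be computed to error $e^{-30L}$ in $e^{O(L/\delta)}$ operations.*

*Proof.* Unfolding the recursion writes $Y_{r_i}$ as a sum over plane trees with $r_i$ leaves, in which each internal vertex has at least two children. Such a tree has fewer than $2r_i$ vertices, so there are at most $16^{r_i}$ of them.

Choose one tree for each factor and attach these trees to a common root at time $0$. We do not count this root as an internal vertex. An internal vertex with $s$ children carries a label $j$, a weight $-c_{j,s}$, a time earlier than that of its parent, and the centering operator $\mathrm{Id}-\mathbb E$. Each leaf is a linear functional of $Y_1$ at the time of its parent.

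*Centering.* Given a pairing of the leaves, call an internal vertex *closed* if the leaves below it are paired among themselves. Expand all the centering operators. Consider the term that takes $\mathbb E$ at a set $\mathcal S$ of vertices. By Wick's formula, its expectation is $(-1)^{|\mathcal S|}$ times the sum over pairings in which every vertex of $\mathcal S$ is closed. Summing over $\mathcal S$ leaves exactly the pairings with no closed vertex.

*The graphs.* For such a pairing, delete the leaves and join the parents of each pair by an edge. The remaining tree edges form a spanning tree, so no new edge is a bridge. The tree edge above an internal vertex is a bridge only if that vertex is closed. The resulting graph $G$ is therefore bridgeless.

An edge between internal vertices carries $BB^\top$. An edge from the root to an internal vertex carries some $v_i^\top B^\top$, and a loop at the root carries some $v_i^\top v_{i'}$. The pairing contributes $\omega\operatorname{val}(G)$, where

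$$\omega=\int\prod_{uv\text{ edge of }G}e^{-|t_u-t_v|}\prod_{v\text{ internal}}dt_v$$

and each time is restricted to precede that of its parent. The tree edges alone give integral one, so $0\le\omega\le1$.

*The bound.* Apply the partition theorem to the vectors $b_j/\sqrt K$, with $\lceil K/\rho^2\rceil\le2K/\rho^2$ classes. The rows in each class form a matrix of norm at most $2\rho$. Split the graph sum according to the class of the label at each internal vertex, and apply the inequality of Theorem 1 to each part. This gives

$$|\operatorname{val}(G)|\le\prod_{v\text{ internal}}\frac{2K}{\rho^2}(2\rho)^{\deg v}\le(16K\rho)^{r-q}.$$

The last step uses $\deg v\ge3$ and $\sum_v(\deg v-2)=r-q$. There are at most $16^rr^{r/2}$ choices of trees and pairing, which proves the bound.

*The computation.* Enumerate these $J^{O(J)}$ choices. To compute $\omega$, sum over the at most $r!$ allowed orderings of the times. For one ordering, the integral is a product over the gaps between consecutive times. Each factor is the reciprocal of the number of edges crossing that gap.

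Each graph has at most $2r$ edges, with matrices of norm at most $K$. Divide the matrices by $K$ and apply Theorem 1 with tolerance $e^{-30L}/(16^rr^{r/2}K^{2r})$. By Eq. (5), the total cost is $e^{O(L/\delta)}$. ∎

Lemma 8 with $q=2$ gives $\|v^\top Y_r\|_2\le C^rr^{r/2}\rho^{r-1}$ for $|v|\le1$. Hypercontractivity and $J\le L$ now give

$$\|v^\top Y_r\|_{2J/r}\le(C\sqrt J)^r\rho^{r-1}\le C^r\sqrt L\,\gamma^{r-1}.\tag{8}$$

In particular, $\mathbb E|b^\top Y_r|^{2J/r}\le(C\gamma)^{2J}$ when $|b|\le\rho$. Bounding the maximum in Lemma 6 by a sum, we obtain for every test function

$$\big\|\varphi(z+b^\top Y)-\mathsf T\varphi\big(z;(b^\top Y_r)_r\big)\big\|_2\le(C\gamma)^J\le e^{-25L}.\tag{9}$$

### B.5 Accuracy of the expansion

Write $p_\theta\propto e^{\theta^\top x-U(x)}$.

**Lemma 9.** *If $|m-x_0|\le\sqrt{DL}$, then $\|\operatorname{dist}(X,\mathcal B)\|_2\le e^{-23L}$ and $\mathcal W_2(\operatorname{law}X,p_{\Phi(m)})\le\eta$.*

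*Proof.* Put $t_1=11\sqrt{DL}$, and $t_r=2^{-r}\sqrt{DL}$ for $r\ge2$. Since $\sum_rt_r\le12\sqrt{DL}$,

$$\operatorname{dist}(X,\mathcal B)\le\sum_{r<J}(|Y_r|-t_r)_+.$$

Gaussian concentration gives $\mathbb E(|Y_1|-t_1)_+^2\le2e^{-50L}$.

For $r\ge2$, let $q=2J/r$. Minkowski's inequality and Eq. (8) give $\||Y_r|\|_q\le C^r\sqrt{DL}\,\gamma^{r/2}$. Hence

$$\mathbb E(|Y_r|-t_r)_+^2\le t_r^2\big(\||Y_r|\|_q/t_r\big)^q\le DL\,(C\gamma)^J.$$

The first claim follows from Eq. (5).

For the second claim, let $\hat U(y)=U(m+Ty)$, which is $1/K$-strongly convex. By the choice of $T$, the gradient of $U_G(m+Ty)$ is

$$T^\top\nabla U(m)+y+\sum_jb_j\big[\ell_j'(z_j+b_j^\top y)-\ell_j'(z_j)-\ell_j''(z_j)b_j^\top y\big].$$

Apply Eq. (9) to each $\ell_j'$, and use Eq. (6) with the first claim. We obtain

$$\nabla\hat U(Y)=T^\top\nabla U(m)+Y+\sum_jb_j\sum_{2\le r<J}G_{j,r}+e,\qquad\||e|\|_2\le e^{-22L}.$$

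Adding the differential equations of the processes $Y_r$ therefore gives

$$dY=\big(-\nabla\hat U(Y)+T^\top\Phi(m)+e\big)dt+\sqrt2\,dW.$$

Apply Lemma 5 to the potential $\hat U(y)-\Phi(m)^\top Ty$, and use $\|T\|\le1$. ∎

### B.6 Proof of Proposition 7

**Finding the mean.** Let $\Lambda(\theta)=\log\int e^{\theta^\top x-U(x)}dx$, and let $\Gamma$ be its Legendre transform. The covariance bounds in B.1 give $I\preceq\nabla^2\Gamma\preceq KI$. The minimizer of $\Gamma$ is the mean $\bar m$ of $p_U$, and $|\bar m-x_0|\le1+\sqrt D$.

Since $\mathbb EX=m$, Lemma 9 gives $|m-\nabla\Lambda(\Phi(m))|\le\eta$. Applying $\nabla\Gamma$, which is the inverse of $\nabla\Lambda$, yields

$$|\nabla\Gamma(m)-\Phi(m)|\le K\eta.$$

Each $\sum_r\mathbb EG_{j,r}$ is a combination of at most $2^J$ moments, with coefficients bounded by one. Lemma 8 therefore computes $\Phi(m)$ to error $\eta$. Consequently, an update $m\mapsto m^+$ in Algorithm 2 satisfies

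$$|m^+-\bar m|\le(1-1/K)|m-\bar m|+2\eta.$$

Starting from $x_0$, all iterates stay within $5\sqrt D\le\sqrt{DL}$ of $x_0$, so Lemma 9 applies to each of them. After $O(KL)$ steps, $|m-\bar m|\le3K\eta$, and thus $|\Phi(m)|\le4K^2\eta$. Lemma 5 gives $\mathcal W_2(p_\theta,p_U)\le|\theta|$. At the final iterate we therefore have

$$\mathcal W_2(\operatorname{law}X,p_U)\le C\eta.\tag{10}$$

**Expectations.** The mean of $X$ is $m$, and Lemma 8 computes its covariance. By Eq. (9), it also computes $\mathbb E\varphi(a^\top X)$ to error $\eta$. Taking $\varphi=\ell_j$ and using Eq. (6), we obtain $\mathbb EU(X)$ to error $e^{-16L}$.

All the integrands involved, after translation by $x_0$, have gradients bounded by $C(1+|x-x_0|)$. By Eq. (10), replacing the law of $X$ by $p_U$ changes their expectations by at most $C\sqrt D\,\eta$. This proves the claims about expectations.

**The normalizing constant.** For $s\in[0,1]$, the potential $U_s=sU+(1-s)|x-x_0|^2/2$ is admissible with the same center and rows. The function $F(s)=\log\int e^{-U_s}$ is convex, with

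$$F(0)=\tfrac D2\log2\pi,\qquad F'(s)=-\mathbb E_{p_{U_s}}\big[U(x)-\tfrac12|x-x_0|^2\big].$$

Run the preceding computation with the expansion for $U_s$. It gives $F'(s)$ to error $e^{-15L}$, because the integrand $U$ equals $U_G$ on the same ball $\mathcal B$.

The second-moment bound in B.1 gives $F'(1)-F'(0)\le CD$. Since $F'$ is monotone, a Riemann sum with $\lceil e^{13L}\rceil$ nodes computes $F(1)$ to error $e^{-10L}$. ∎

### B.7 Reduction to an admissible potential

Take $C_0\ge64$ and define

$$\tilde V(x)=V(x)+(|x|-R/2)_+^2,\qquad\tilde p=e^{-\tilde V}/\tilde Z.$$

The Hessian of the added term lies between $0$ and $2I$, and it is at least $I$ when $|x|\ge R$. Hence $I\preceq\nabla^2\tilde V\preceq KI$, and $\tilde V$ is admissible with center $0$. In particular,

$$\tfrac12|x|^2-|x|\le\tilde V(x)-V(0)\le\tfrac K2|x|^2+|x|,\qquad\tilde Z\ge C^{-d}e^{-V(0)}.\tag{11}$$

Convexity of $V$ along rays gives $V(x)-V(0)\ge R|x|/8$ for $|x|\ge R/2$. We also have $1+|x|^2\le2e^{R|x|/32}$ and

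$$\int e^{-R|x|/32}dx\le(64\sqrt d/R)^d\le1.$$

It follows that

$$\frac1{\tilde Z}\int_{|x|\ge R/2}(1+|x|^2)e^{-V(x)}dx\le2C^de^{-R^2/32}\le e^{-20L}.$$

Since $\tilde V\ge V$, with equality for $|x|\le R/2$, we conclude that

$$0\le\log Z-\log\tilde Z\le e^{-20L},\qquad\int(1+|x|^2)\,|p-\tilde p|\,dx\le e^{-18L}.\tag{12}$$

Proposition 7 for $\tilde V$, together with Eq. (12) and $d\le e^L$, proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

We run Algorithm 3 for $\tilde p$. At step $t$, the function $f=\sum_{i<t}(k(x_i,\cdot)-\mu_{\tilde p})$ is bounded by $N$ in absolute value and is $2N/h$-Lipschitz. We will find $x_t$ with

$$f(x_t)\le\mathbb E_{\tilde p}f+\tfrac14.\tag{13}$$

**The grid.** For $u\in\mathbb R^i$, let $F(u)$ be the conditional expectation of $f$ under $\tilde p$, given that the first $i$ coordinates equal $u$. Let $\pi_u$ be the conditional density of the next coordinate.

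Compute a number $\hat c$ within distance $1$ of the mean of $\pi_u$. Place a grid of mesh $e^{-5L}$ on the interval

$$\mathcal I=[\hat c-4\sqrt L,\ \hat c+4\sqrt L].$$

Evaluate $F(u,c)$ to error $e^{-3L}$ at each grid point $c$, and keep the point with the smallest computed value. We first show that these computations are possible.

**All candidates stay in a ball.** The function $-\log\pi_u$ has second derivative between $1$ and $K$. The lower bound follows from Prékopa's theorem, and the upper bound from Hölder's inequality. Thus $\pi_u$ has variance at most one, its maximum is at least an absolute constant, and its mode is within distance one of its mean. Hence $\pi_u\ge e^{-CL}$ on $\mathcal I$.

By the chain rule, every partial assignment $u$ considered by the algorithm has marginal density at least $e^{-CdL}$. By Eq. (11), this density is at most $C^de^{-|u|^2/4}$. Therefore

$$|u|\le C\sqrt{dL}.\tag{14}$$

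This bound holds for each candidate before $F$ is evaluated there. It also holds for all earlier particles.

**Computing the conditional expectations.** The value $F(u)$ is a combination of the quantities $\mathbb E[k(x,x_i)\mid u]$ and $\mathbb E[k(x,x')\mid u]$, where $x'\sim\tilde p$ is independent of $x$. Each has the form

$$\int e^{-U_0-q}\Big/\int e^{-U_0},$$

with integration over the free coordinates. Here $U_0$ is $\tilde V(x)$ or $\tilde V(x)+\tilde V(x')$, with the first coordinates of $x$ fixed to $u$. Correspondingly, $q$ is $|x-x_i|^2/2h^2$ or $|x-x'|^2/2h^2$. An integral over no coordinates is a function evaluation.

We check that $U_0+q$ is admissible after a linear substitution. The argument includes the case $q=0$.

By Eq. (14), $q$ has a minimizer $y_0$ of norm at most $C\sqrt{dL}$, where the norm includes the fixed coordinates. The minimizer $y_*$ of $U_0+q$ satisfies $U_0(y_*)\le U_0(y_0)$. Eq. (11) then gives $|y_*|\le C\sqrt{dL}$.

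Let $H=I+\nabla^2q$ on the free coordinates, so that $H\preceq\nabla^2(U_0+q)\preceq KH$. Substitute by a matrix $T$ with $T^\top HT=I$. The Hessian now lies between $I$ and $KI$. Since $\|T\|\le1$, neither the row lengths nor the norm of the design increases. Fixing coordinates only translates the losses and shortens the rows, and two copies of $\tilde V$ give a block-diagonal design.

In the new coordinates, $O(KL)$ gradient steps from $y_0$ find a center with gradient of norm at most one. This center is within distance one of the minimizer. The ball required for admissibility therefore maps into the set of points of norm at most

$$C\sqrt{dL}+1+13\sqrt{2dL}.$$

Since $C$ does not depend on $C_0$, we can choose $C_0$ so that this is at most $R/2$. There $\tilde V=V$, so the potential is admissible.

Proposition 7, with the known Jacobian of $T$, now gives each ratio to relative error $3e^{-10L}$. Each ratio is at most one, so we obtain $F(u)$ to error $6Ne^{-10L}\le e^{-3L}$. The case $q=0$ also gives $\hat c$. There are $e^{O(L)}$ calls in total.

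**Loss per coordinate.** We have $F(u)=\int F(u,c)\pi_u(c)\,dc$. Concentration gives $\pi_u(\mathbb R\setminus\mathcal I)\le2e^{-9L/2}$. Since $|F|\le N$,

$$\min_{c\in\mathcal I}F(u,c)\le F(u)+4Ne^{-9L/2}.$$

Changing $c$ to $c'$ changes the gradient of the conditional potential by at most $K|c-c'|$. By Lemma 5, $F(u,\cdot)$ is Lipschitz with constant $2N(K+1)/h\le Ce^{2L}$. Including the grid and evaluation errors, the chosen point satisfies

$$F(u,c)\le F(u)+e^{-2L}.$$

Summing over $d\le e^L$ coordinates proves Eq. (13).

**Conclusion.** Since $0\le k\le1$, we have $\|k(x,\cdot)-\mu_{\tilde p}\|_{\mathcal H}^2\le2$. By Eq. (13), Eq. (1) applies with $c_1=2$ and $c_2=1/4$. The first $t$ particles therefore have MMD at most $\sqrt{5/(2t)}$ to $\tilde p$. Eq. (12) gives $\mathrm{MMD}(\tilde p,p)\le e^{-18L}$. For $t\le e^L$, the sum of these two bounds is at most $2/\sqrt t$. ∎

## Appendix D: Proof of Corollary 4

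Let $\xi_1,\dots,\xi_n$ be the covariates. For $|w|\le S+1$ and $|v|=1$, the set

$$\{\xi:\ |\xi^\top w|\le2S+2,\ |\xi^\top v|\ge1/2\}$$

has Gaussian measure greater than $1/2$. These sets form a class of VC dimension $O(d)$. The expected uniform deviation of their empirical measures is therefore $O(\sqrt{d/n})$ [27, Chapter 8]. By the bounded differences inequality, with probability $1-e^{-\Omega(n)}$ every such set contains at least $n/4$ covariates.

On this event, the Hessian of the negative log likelihood is at least $cnI$ throughout $|w|\le S+1$, where

$$c=\tfrac1{16}\operatorname{sigmoid}'(2S+2).$$

This Hessian does not depend on the responses.

Standard Gaussian bounds [27] also give

$$\Big\|\sum_j\xi_j\xi_j^\top\Big\|\le9n,\qquad\max_j|\xi_j|^2\le2d+12L,$$

except with probability $e^{-n/2}+ne^{-3L}$. For large $C$ and $L_0$, all these events hold together with probability at least $1-e^{-L}$.

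On the ball $|w|\le S$, the Hessian of the negative log posterior lies between $cnI$ and $4nI$. This ball contains the MAP estimate. Projected gradient descent therefore finds, in $O(\log n)$ steps, a point $w_0$ in the ball whose gradient has norm at most $\sqrt{cn}$.

Set $x=\sqrt{cn}\,(w-w_0)$, so that $a_j=\xi_j/\sqrt{cn}$ and $Q=I/(cn\sigma^2)$. We verify Assumption 1.

- Part (a) holds because the losses are translated logistic losses and $d\le n\le e^L$.
- Part (b) holds with $\kappa=9/c$.
- Part (c) holds once $C_0^2dL\le cn$.
- Part (d) holds once $(2d+12L)L^{1+\delta}\le cn$.

The last two inequalities follow from the assumed sample size when $C$ is large enough. ∎
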